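# Geometric ergodicity for Gibbs samplers with log-concave and generalized inverse Gaussian conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geometric ergodicity of Gibbs samplers is usually proved one model at a time, with a drift function found by hand. We characterize it for a class of irreducible samplers that need not be conjugate, linear, smooth or unconstrained. The target is a product of powers of polynomials and $e^{-U}$, with $U$ semialgebraic. At most one block is multivariate, and each full conditional is log-concave or of generalized inverse Gaussian (GIG) type with nonzero index. We prove that such a sampler is geometrically ergodic from almost every starting point if and only if no rescaled limit of the target is a *trap*, a limit in which the chain moves without drift along a symmetry group. For rational exponents and coefficients, we deduce an algorithm that computes the exact set of data for which the sampler is geometrically ergodic. We also deduce a sufficient condition that can be checked by hand: every scalar full conditional has its median within $O(1+|U|)$ interquartile ranges of zero. As an application, the Albert–Chib probit sampler is always geometrically ergodic under the Normal-Gamma prior, but can fail to be so under the Dirichlet-Laplace prior.

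**MSC 2020 subject classifications:** Primary 60J05, 60J22; secondary 14P10, 62F15.

**Keywords and phrases:** Bayesian shrinkage, decidability, geometric ergodicity, Gibbs sampler, semialgebraic geometry.

## 1. Introduction

Continuous shrinkage priors are a standard tool for regression with many predictors, and their posteriors are usually explored by Gibbs sampling. For example, take the model $y=X\beta+\sigma\epsilon$ with the Normal-Gamma prior of Griffin and Brown (2010). Here $\beta_j\sim N(0,\sigma^2\tau_j)$, $\tau_j\sim\text{Gamma}(a,b)$ and $\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi)$. The posterior density is proportional to

$$(\sigma^2)^{-\frac{n+p}{2}-\alpha-1}\prod_{j=1}^p\tau_j^{a-\frac32}\,e^{-U},\qquad U=\frac{\|y-X\beta\|^2+2\xi}{2\sigma^2}+\sum_{j=1}^p\Big(\frac{\beta_j^2}{2\sigma^2\tau_j}+b\tau_j\Big).\tag{1.1}$$

Standard errors for the sampler's output rest on a Markov chain central limit theorem, and the usual route to one is geometric ergodicity. Pal and Khare (2014) established it for (1.1), and for the Dirichlet-Laplace model of Bhattacharya et al. (2015) with shape above a threshold. Their drift functions contain negative fractional powers, designed for the GIG conditionals. They point out that no general recipe for such proofs is available. This paper gives one for a large class of models.

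Write $x=(x_1,\dots,x_r)\in\mathbb R^d$ for the blocks. A set is *semialgebraic* if it is described by finitely many polynomial equations and inequalities, and a function is semialgebraic if its graph is. We assume the following.

**(A1)** The blocks $x_2,\dots,x_r$ are scalar, and the target is a probability density

$$\pi(x)\propto\prod_{k=1}^q|F_k(x)|^{s_k}\,e^{-U(x)}.\tag{1.2}$$

The $F_k$ are nonzero polynomials, the $s_k$ are real, and $U:\mathbb R^d\to(-\infty,\infty]$ is semialgebraic.

**(A2)** For each block, either almost all of its full conditionals are log-concave, or almost all are of *GIG type*, that is, proportional to

$$v^{\nu-1}\exp\Big(-\sum_{0<|k|\le N}c_kv^k\Big),\qquad v>0.\tag{1.3}$$

Here $N$ and the index $\nu\ne0$ are fixed, while the $c_k\ge0$ depend on the other blocks.

**(A3)** The sampler is irreducible: a set that is almost surely never left has probability 0 or 1.

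Assumption (A3) holds when $\{\pi>0\}$ is, up to a null set, open and connected. The class allows hard constraints, hinge and check losses, and means that are multilinear in the parameters. The sampler is the following.

**Iteration $(m+1)$ of the Gibbs sampler:** for $i=1,\dots,r$ in turn, replace $x_i$ by a draw from $\pi(\cdot\mid x_{-i})$.

Let $P$ be its kernel. We call it *geometrically ergodic* if there is $\varrho<1$ such that $\|P^m(x,\cdot)-\pi\|_{TV}=O(\varrho^m)$ for $\pi$-almost every $x$.

Our method is to view $\pi$ far out in the state space, in units of the sampler's own steps. The limits obtained in this way can have symmetries. Roughly, a limit is a *trap* if it has finite mass modulo its symmetries and gives the chain no drift along them. Definition 2.1 makes this precise.

**Theorem 1.1.** *Under (A1)–(A3), the Gibbs sampler is geometrically ergodic if and only if $\pi$ has no trap.*

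**Theorem 1.2.** *There is an algorithm with the following property. Its input is a block structure, rational exponents $s_k$, and a semialgebraic family $(F_{1,\theta},\dots,F_{q,\theta},U_\theta)$ described with rational coefficients. Its output is a finite Boolean combination of polynomial inequalities in $\theta$. For every $\theta$ satisfying (A1)–(A3), the output holds if and only if the sampler is geometrically ergodic.*

The vector $\theta$ can contain the data, the design and the rate parameters. Thus, in any fixed dimension, the exact condition on them can be found mechanically. The third result can be checked by hand in all dimensions at once. Let $\mathrm{med}_j(x)$ and $\mathrm{iqr}_j(x)$ be the median and interquartile range of $\pi(\cdot\mid x_{-j})$.

**Theorem 1.3.** *Assume (A1)–(A3). Suppose that for some constant $K_0$ and $\pi$-almost every $x$,*

$$|\mathrm{med}_j(x)|\le K_0\,(1+|U(x)|)\,\mathrm{iqr}_j(x),\qquad j=2,\dots,r.\tag{1.4}$$

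*Then the Gibbs sampler is geometrically ergodic.*

The first power of $|U|$ in (1.4) cannot be replaced by any larger power (Remark 2).

Earlier results mostly give sufficient conditions for particular conjugate models. Román and Hobert (2012) treat linear mixed models. Recent work covers GIG variance mixtures with fixed hyperparameters (Awadelkarim et al., 2026) and mixed models with heavy tails (de la Cruz and Humeniy, 2026). Tan, Jones and Hobert (2012) obtain a characterization within a family of bivariate discrete targets. Closest in spirit are Papaspiliopoulos and Roberts (2008), who classify samplers for two-level hierarchical models and trace failure to random walk behavior in the tails. Theorem 1.1 shows that a form of this behavior is the only possible cause of failure in our class. For comparison with Theorem 1.2, stability of constrained random walks is undecidable (Gamarnik, 2002).

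The proofs borrow three ideas. We take limits as seen from a random point, as do Benjamini and Schramm (2001) and Aldous and Lyons (2007). We use Følner sets in solvable groups (Greenleaf, 1969). In Section 5 we estimate growth along a semialgebraic curve, in the manner of Kurdyka (1998).

Section 2 sets up notation and defines traps. Sections 3, 4 and 5 prove the three theorems, and Section 5 also treats shrinkage models. Section 6 discusses limitations. The appendix contains four auxiliary results.

## 2. Notation

- $P_i$ is the kernel that updates block $i$. We put $\Phi(A)=\sum_i\int_AP_i(x,A^c)\,\pi(dx)$. The *conductance* is $\Phi_*=\inf\{\Phi(A)/\pi(A):0<\pi(A)\le\frac12\}$.
- $\mathcal G$ is the group of affine maps that act on each block by $x_i\mapsto z_i+L_ix_i$, with $L_i$ lower triangular with positive diagonal. It is solvable.
- $\mathbb B_K$ is the ball of radius $K$ about the origin. The letter $K$ denotes constants that may change.
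- For a probability density $f$, let $w_f(u)=\big(\int\min\{f(v),f(v+u)\}\,dv-\frac12\big)_+$. Let $L(f)$ be the Cholesky factor of $\int uu^Tw_f/\int w_f$. This scale needs no moments. It is continuous in $L^1$, unchanged by translations, and equivariant under the triangular maps above.

We use two standard groups of facts (van den Dries, 1998).

**(S1)** A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic. A semialgebraic equivalence relation has a semialgebraic set of representatives. A semialgebraic set has finitely many components, and they are semialgebraic. These constructions are effective and uniform in parameters. A semialgebraic set is null exactly when its interior is empty.

**(S2)** A real semialgebraic function satisfies a nontrivial polynomial equation. A semialgebraic function $f(t)$ of one variable is eventually $C^1$. Unless it is eventually zero, $f(t)\sim ct^\kappa$ with $c\neq0$ and $tf'(t)/f(t)\to\kappa$ as $t\to\infty$. Only finitely many $\kappa$ occur in a semialgebraic family.

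**Models and limits.** A *model* is a tuple $\rho=(F_1,\dots,F_q,U)$ as in (A1), except that $U$ may equal $-\infty$ and integrability is not required. The exponents $s_k$ stay fixed, and potentials equal almost everywhere are identified. We also write $\rho$ for the function on the right of (1.2), and for the measure with this density. At each point we use the essential lower limit of the function, a choice that commutes with affine maps.

Write $\rho\simeq\rho'$ if the polynomials agree up to nonzero factors and the potentials agree up to an additive constant. Models converge if their polynomials converge and their potentials converge locally in measure. Let $\mathcal K$ be the closure of the set of models $\rho\simeq\pi\circ g$, $g\in\mathcal G$, whose polynomials have unit coefficient norm. It is compact by Proposition A2. A *limit at infinity* is a limit of such models $\rho_m\simeq\pi\circ g_m$, where $g_m$ leaves every compact subset of $\mathcal G$.

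**Frames.** The $i$th *section* of $\rho$ through $x$ is $\rho(\cdot,x_{-i})$. Call $x$ *regular* if all $r$ sections have integrals in $(0,\infty)$. At such a point the updates $P_i^\rho$ are defined. Let $L_i(x)$ be the scale of the normalized $i$th section. The *frame* $g_\rho(x)\in\mathcal G$ is the map $v\mapsto(x_i+L_i(x)v_i)_i$. It satisfies

$$g_{\rho\circ\gamma}(x)=\gamma^{-1}g_\rho(\gamma x),\qquad\gamma\in\mathcal G.\tag{2.1}$$

**Symmetries.** Let $\Omega$ be the largest open set on which $0<\rho<\infty$ almost everywhere, and suppose that it is nonempty. The group $\Gamma=\{\gamma\in\mathcal G:\rho\circ\gamma\simeq\rho\}$ is semialgebraic and closed. By (2.1) it acts freely on the regular points. For $\gamma\in\Gamma$ write $F_k\circ\gamma=\alpha_k(\gamma)F_k$ and $U\circ\gamma=U+e(\gamma)$. Then

$$\rho(\gamma B)=\chi(\gamma)\rho(B),\qquad\chi(\gamma)=\exp(-e(\gamma))\,\det\gamma\,\prod_k|\alpha_k(\gamma)|^{s_k}.\tag{2.2}$$

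Let $\lambda$ be a right Haar measure on $\Gamma$. It satisfies $\lambda(\gamma H)=\Delta(\gamma)\lambda(H)$, where $\Delta(\gamma)$ is the absolute Jacobian at the identity of conjugation by $\gamma$ in $\Gamma$. Fix a semialgebraic set $\Sigma\subset\mathbb R^d$ that meets each $\Gamma$-orbit once. Any choice will do.

**Definition 2.1.** A limit at infinity $\rho$ is a *trap* if some nonempty $\Gamma$-invariant union $C$ of components of $\Omega$ has these two properties.

- **(T1)** For every $i$ and almost every $x\in C$, the $i$th section through $x$ is integrable and vanishes almost everywhere outside $C$.
- **(T2)** For some finite measure $\mu$ on $\Sigma$, the restriction of $\rho$ to $C$ is the image of $\lambda\otimes\mu$ under $(\gamma,\sigma)\mapsto\gamma\sigma$.

The simplest trap is the ridge $e^{-(x_1-x_2)^2}$. Its symmetries are the translations along the diagonal.

**Remark 1.** Take (1.1) with $p=1$, $\sigma^2=1$ known and $a<\frac12$. Magnifying the origin gives the limit $\tau^{a-3/2}e^{-\beta^2/2\tau}$. Its symmetries $(\beta,\tau)\mapsto(c\beta,c^2\tau)$ have $\chi=c^{2a}$ and $\Delta=1$. Since (T2) forces $\chi=\Delta$, this limit is not a trap. The mismatch is the drift that the negative powers of Pal and Khare (2014) detect.

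## 3. The trap criterion

By Proposition A3, geometric ergodicity is equivalent to $\Phi_*>0$. We show that $\Phi_*=0$ exactly when there is a trap.

### 3.1. Traps give bottlenecks

**Proposition 3.1.** *If $\pi$ has a trap, then $\Phi_*=0$.*

*Proof.* Let $\rho=\lim\rho_m$ be a trap, with $\rho_m\simeq\pi\circ g_m$. Passing to a subsequence, we may assume convergence almost everywhere.

The group $\Gamma$ is solvable, hence amenable. So it has compact subsets $H_l$ of positive measure with $\lambda(H_l\setminus H_l\delta^{-1})/\lambda(H_l)\to0$ for every $\delta\in\Gamma$. If $P_i^\rho$ moves $\sigma$ to $\delta\sigma'$, with $\sigma,\sigma'\in\Sigma$, then it moves $\gamma\sigma$ to $\gamma\delta\sigma'$. By (T1), (T2) and dominated convergence, for any $\eta>0$ and large $l$, the set $B=H_l\Sigma\cap C$ satisfies

$$\sum_i\int_BP_i^\rho(x,B^c)\,\rho(dx)<\eta\,\rho(B)<\infty.\tag{3.1}$$

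By Egorov's theorem we can shrink $B$, keeping (3.1), so that $B$ is bounded, $\rho$ is bounded away from $0$ and $\infty$ on $B$, and $\rho_m\to\rho$ uniformly on $B$. Proposition A1(b) shows that the sections through almost every point of $B$ converge in $L^1$. Hence $\Phi(g_mB)<\eta\,\pi(g_mB)$ for large $m$.

It remains to show that, along a subsequence,

$$\pi(g_mB)\to0.\tag{3.2}$$

Since $g_m$ leaves every compact set, we may assume that one of three cases holds. Fix any $K$.

- The smallest singular value of $g_m$ tends to $0$. Then $g_mB\cap\mathbb B_K$ has vanishing volume.
- The largest tends to $\infty$. Then $B\cap g_m^{-1}\mathbb B_K$ has vanishing volume, and $\pi(g_mB\cap\mathbb B_K)\le\rho_m(B\cap g_m^{-1}\mathbb B_K)/\rho_m(B)\to0$.
- Only the translation part diverges. Then $g_mB\cap\mathbb B_K$ is eventually empty.

In each case $\pi(g_mB\cap\mathbb B_K)\to0$, which gives (3.2). □

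### 3.2. Tightness of the frames

For the rest of this section, let $\pi(A_m)\le\frac12$ and $\Phi(A_m)/\pi(A_m)\to0$. Let $X\sim\pi(\cdot\mid A_m)$ and $g=g_\pi$. Tightness always refers to $m\to\infty$.

An update changes the law of $X$ by $o(1)$ in total variation. Up to this error, $X_i$ and its update are independent draws from $\pi(\cdot\mid X_{-i})$. Let $z_i=z_i(X_{-i})$ be the center in Proposition A1(a). The compactness stated there gives three facts.

**(a)** $L_i(X)^{-1}(X_i-z_i)$ is tight.

**(b)** $\pi(X_i\mid X_{-i})\det L_i(X)$ is tight in $(0,\infty)$.

**(c)** If $Q$ is a nonzero polynomial and $\tilde X$ is obtained by updating one block, then $|Q(\tilde X)/Q(X)|$ is tight in $(0,\infty)$.

For (c), restrict $Q$ to the section, standardize the variable, and normalize the coefficients. Polynomials of unit norm and bounded degree form a compact set, and each vanishes only on a null set. So their absolute values at a draw are uniformly tight in $(0,\infty)$.

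**Proposition 3.2.** *If $X'$ is obtained from $X$ by updating block $j$, then $g(X)^{-1}g(X')$ is tight in $\mathcal G$, and $\pi(X')/\pi(X)$ is tight in $(0,\infty)$.*

*Proof.* By (a) and (b), it is enough to show that $L_i(X)^{-1}L_i(X')$ and its inverse are tight for $i\ne j$. Let $\tilde X$ be obtained from $X$ by an independent update of block $i$. Consider the following property.

**List$(j,i)$:** there is a list of matrices $\Lambda_1,\dots,\Lambda_J$, of fixed length and depending only on $\tilde X$, such that $\min_l\{\|\Lambda_l^{-1}L_j(X)\|+\|L_j(X)^{-1}\Lambda_l\|\}$ is tight.

*Step 1: List$(j,i)$ implies the required tightness.* Condition on $\tilde X$, and write $t=X_i$, $u=X_j$ and $u'=X'_j$, suppressing the other blocks. Up to an $o(1)$ error in the joint law, $(t,u')$ has density $\pi(t\mid u)\pi(u'\mid t)$. Let $\kappa$ be the average of the uniform densities on the ellipsoids $u+\Lambda_l\mathbb B_K$. It does not depend on $t$. Let $S$ be the set of pairs $(t,u')$ such that

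$$\pi(u'\mid t)\le K_1\kappa(u'),\qquad\pi(t\mid u)\le\frac{K}{\det L_i(u)},$$

$$t\in\big(z_i(u)+L_i(u)\mathbb B_K\big)\cap\big(z_i(u')+L_i(u')\mathbb B_K\big).$$

Fix $\eta>0$, and apply List$(j,i)$, together with (a) and (b) at both $X$ and $X'$. For large $K$, and then large $K_1$, the event $S$ has overall probability at least $1-\eta$ for all large $m$.

Put $T(u')=\{t:(t,u')\in S\}$. The first inequality defining $S$ gives

$$\Pr\big\{S,\ \pi(T(u')\mid u)\le\delta\big\}\le K_1\delta+o(1).$$

Take $\delta=\eta/K_1$. With probability at least $1-3\eta$, the set $L_i(u)^{-1}T(u')$ then has volume at least $\delta/K$ and lies in a ball of radius $K$. Its convex hull therefore contains a ball whose radius depends only on $K$, $\delta$ and $d$. But $T(u')$ also lies in $z_i(u')+L_i(u')\mathbb B_K$. This bounds $\|L_i(u')^{-1}L_i(u)\|$. The reverse bound follows because $(X,X')$ is exchangeable up to $o(1)$.

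*Step 2: List$(j,i)$ holds for $j\ge2$.* Let $\ell(x)$ be the supremum of the $s$ such that moving $x_j$ by at most $s$ changes $U$ by at most 1, and each $F_k$ by a factor in $[\frac12,2]$. This function is semialgebraic. We claim that $\ell(X)/L_j(X)$ is tight in $(0,\infty)$.

The upper bound follows from (b), since $\ell(X)\pi(X_j\mid X_{-j})\le K$. For the lower bound, let $\delta$ be small. The section is unimodal. With probability near one, $X_j$ is at distance at least $\sqrt\delta L_j$ from a chosen mode, from the boundedly many discontinuities of $U$ on the line, and from the complex roots of the $F_k$. By $L^1$ compactness, the densities at $X_j\pm\delta L_j$ and at $X_j$ also have ratios near 1 with probability near one. On these events $\pi$ and the $F_k$ vary by factors near 1 within distance $\delta L_j$. Hence $\ell(X)\ge\delta L_j$, proving the claim.

By (S2), $\sum_kQ_k(x)\ell(x)^k=0$ for some polynomials $Q_k$, not all zero. The two largest terms of a vanishing sum are comparable. So $\ell(X)$ is within a constant factor of one of the numbers $|Q_k(X)/Q_{k'}(X)|^{1/(k'-k)}$ formed from the nonzero polynomials. By (c), these numbers evaluated at $\tilde X$ form the required list.

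*Step 3: List$(1,i)$ holds for $i\ge2$.* Step 2 gives List$(i,1)$. By Step 1, an update of block $i$ changes $L_1$ by a tight factor. So the single matrix $L_1(\tilde X)$ is a suitable list. □

### 3.3. Bottlenecks give traps

**Proposition 3.3.** *If $\Phi_*=0$, then $\pi$ has a trap.*

*Proof. Step 1: the frames escape to infinity.* First, $\pi(A_m)\to0$. Otherwise a subsequence of $1_{A_m}$ converges weakly to a nonzero function fixed by every $P_i$. By (A3) this function is a constant $c\in(0,\frac12]$. Since $P(x,\cdot)\ll\pi$, we get $P1_{A_m}\to c$ almost everywhere. This contradicts $\|P1_{A_m}-1_{A_m}\|_1\le2\Phi(A_m)\to0$.

Let $X^+$ be the state after a full sweep from $X$. Put $h^+=g(X)^{-1}g(X^+)$ and $Y=h^+(0)$. By Proposition 3.2, $h^+$ is tight. The density of $Y$ given $X$, evaluated at $Y$, is a product of $r$ factors, which are tight by (b) and Proposition 3.2. Thus:

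$$\text{off an event of arbitrarily small probability, $Y$ is bounded and has bounded density given $X$.}\tag{3.3}$$

Suppose that $g(X)$ stayed in a compact set with probability bounded below. Since $X^+\in A_m$ with probability tending to one, (3.3) would bound below the volume of $A_m\cap\{\pi>0\}\cap\mathbb B_K$ for some $K$. This contradicts $\pi(A_m)\to0$. So $g(X)$ leaves every compact set in probability.

*Step 2: passage to the limit.* Let $M(x)\in\mathcal K$ be the normalization of $\pi\circ g(x)$ whose function is $\pi\circ g(x)/\pi(x)$. Let $f_i(x)$ be its normalized $i$th section through 0, and put $\Xi(x)=(M(x),f_1(x),\dots,f_r(x))$. We give the $f_i$ the $L^1$ topology.

For each $j$, the triple $(\Xi(X),\,g(X)^{-1}g(X'),\,\Xi(X'))$ is tight. Pass to a subsequence along which all $r$ triples converge in law, and write $(\Xi,h,\Xi')$ for the $j$th limit. The law of $\Xi=(M,f_1,\dots,f_r)$ does not depend on $j$. By Step 1, $M$ is a limit at infinity. By continuity,

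$$(\Xi,h,\Xi')\overset{d}{=}(\Xi',h^{-1},\Xi),\qquad M'\simeq M\circ h,\qquad L(f_i)=I.\tag{3.4}$$

Given $\Xi$, the $j$th block of $h(0)$ has density $f_j$, and the other blocks vanish.

*Step 3: almost surely, 0 is regular for $M$ and the $f_i$ are its normalized sections.* This needs proof, because convergence in measure says nothing about one particular section. Write the $i$th section of $M(X)$ through $Y$ as $Z_i\phi_i$, with $\phi_i$ a density. By (a), (b) and Proposition 3.2, the pair $(Z_i,\phi_i)$ is tight in $(0,\infty)\times L^1$. For an independent standard normal vector $V$,

$$M(X)(V,Y_{-i})=Z_i\phi_i(V).\tag{3.5}$$

Take a joint limit of all these variables and $h^+$. The functions $\rho/(1+\rho)$, $\rho\in\mathcal K$, form a compact subset of $L^1_{\rm loc}$. They are therefore uniformly approximated in $L^1_{\rm loc}$ by their averages over small balls, and these averages are jointly continuous in $\rho$ and the center. By (3.3), the left side of (3.5) passes to the limit. The same argument applies to the right side.

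Hence, in the limit, $Y$ is regular for $M$ and the normalized sections through it are the $\phi_i$. Composing with $h^+$ proves the claim for the limit of $\Xi(X^+)$. This limit has the same law as $\Xi$.

*Step 4: reduction to one model.* Call two models conjugate if $\rho'\simeq\rho\circ\gamma$ for some $\gamma\in\mathcal G$. By Proposition A2 and (S1), we can choose a representative of each class semialgebraically. The map from $M$ to its representative, like the map $M\mapsto\sigma$ below, has analytic graph and so is Borel.

The models $M$ and $M'$ have the same representative. Conditioning on it therefore preserves (3.4), for almost every value. So we may assume that $M$ is always conjugate to one fixed limit at infinity $\rho$.

By Step 3 and (3.4), $g_M(0)$ is the identity. By (2.1), $M\simeq\rho\circ g_\rho(\sigma)$ for a unique regular $\sigma\in\Sigma$. Let $\mu_0$ be the law of $\sigma$. Define $\sigma'$ in the same way from $M'$, and put $\delta=g_\rho(\sigma)\,h\,g_\rho(\sigma')^{-1}\in\Gamma$. Given $\sigma$, the point $\delta\sigma'$ has law $P_j^\rho(\sigma,\cdot)$. Moreover, (3.4) becomes

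$$(\sigma,\delta,\sigma')\overset d=(\sigma',\delta^{-1},\sigma).\tag{3.6}$$

*Step 5: $\rho$ is a trap.* Let $\hat\mu$ be the image of $\lambda\otimes\mu_0$ under $(\gamma,\sigma)\mapsto\gamma\sigma$. It is $\sigma$-finite because the action is free. Consider the pair $(\gamma\sigma,\gamma\delta\sigma')$, with $\gamma$ distributed according to $\lambda$. The substitution $\gamma'=\gamma\delta$ preserves $\lambda$, so (3.6) shows that the law of this pair is symmetric. Hence $\hat\mu P_j^\rho=\hat\mu$ for every $j$.

Applying a full sweep gives $\hat\mu=\varphi\rho$ on $\Omega$, with $\varphi$ finite and no mass elsewhere. Invariance under $P_j^\rho$ says that $\varphi$ agrees almost everywhere on $\Omega$ with a function of $x_{-j}$, which vanishes on nonintegrable sections. So $\varphi$ is constant on every box in $\Omega$, and thus on each of the finitely many components of $\Omega$. Also, $C=\{\varphi>0\}$ satisfies (T1).

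Finally, $\hat\mu(\gamma B)=\Delta(\gamma)\hat\mu(B)$ and (2.2) give $\varphi(\gamma x)=\varphi(x)\Delta(\gamma)/\chi(\gamma)$. The homomorphism $\Delta/\chi$ therefore has finite image in $(0,\infty)$, so it is trivial. Thus $\varphi$ is $\Gamma$-invariant, and (T2) holds with $\mu=\mu_0/\varphi$. □

Propositions 3.1, 3.3 and A3 together prove Theorem 1.1.

## 4. The decision procedure

We first put (T2) in algebraic form. Let $H_0$ be the intersection of $\Gamma$ with a fixed compact semialgebraic neighborhood of the identity in $\mathcal G$.

**Proposition 4.1.** *Let $C$ be a nonempty $\Gamma$-invariant union of components satisfying (T1). Then (T2) holds if and only if*

$$e\equiv0,\qquad\det\gamma\,\prod_k|\alpha_k(\gamma)|^{s_k}=\Delta(\gamma)\ \text{ on }\Gamma,\qquad\rho(H_0\Sigma\cap C)<\infty.\tag{4.1}$$

*Proof.* Property (T2) gives the last condition, and also $\chi=\Delta$. By (2.2), $e$ is then a linear combination of logarithms of positive semialgebraic functions. If $e$ were unbounded, (S1) would give a semialgebraic curve with $|e(\gamma(t))|\ge t$. But (S2) gives $e(\gamma(t))=O(\log t)$. So $e$ is a bounded homomorphism into $\mathbb R$, and it vanishes. This proves (4.1).

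Conversely, assume (4.1), and let $S\subset\Sigma\cap C$ be a Borel set of regular points. Then $H\mapsto\rho(HS)$ is a Radon measure on $\Gamma$, and left translation by $\gamma$ multiplies it by $\Delta(\gamma)$. By uniqueness of Haar measure it equals $\mu(S)\lambda$, where $\mu(S)=\rho(H_0S)/\lambda(H_0)$. This is (T2). □

*Proof of Theorem 1.2.* By Proposition A2 we can compute a semialgebraic family that lists, for each $\theta$, the limits at infinity of $\pi_\theta$. By (S1) we can then compute $\Gamma$, $\Sigma$, $\Delta$, $e$, the $\alpha_k$ and the components of $\Omega$, uniformly in this family. There are boundedly many candidates for $C$.

Conditions (T1) and (4.1) involve three kinds of statement.

- Identities between semialgebraic functions. This uses the rationality of the $s_k$.
- Statements that a semialgebraic set is null, that is, has empty interior.
- Statements that an integral is finite. These are computably semialgebraic by Proposition A4.

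So the statement that $\pi_\theta$ has no trap is a computable formula in polynomial inequalities and real quantifiers. Eliminate the quantifiers and apply Theorem 1.1. □

## 5. The quartile condition

### 5.1. Symmetries of traps

Let $\rho$ be a trap, with potential $U_\rho$. By Proposition A2 and (S1), it is attained along a semialgebraic curve. That is, as $t\to\infty$, $g(t)$ leaves every compact set, the normalized polynomials $F_k\circ g(t)$ converge, and $U\circ g(t)-c(t)\to U_\rho$. Regard the elements of $\mathcal G$ as matrices, and put

$$\zeta(t)=t\,g(t)^{-1}g'(t),\qquad R(t)=1+\|\zeta(t)\|,\qquad\zeta_\infty=\lim_{t\to\infty}\zeta(t)/R(t).$$

The limit exists by (S2).

**Proposition 5.1.**

*(a) We have $\exp(u\zeta_\infty)\in\Gamma$ for all real $u$, and $tc'(t)=o(R(t))$.*

*(b) No element of $\Gamma$ other than the identity acts on block 1 alone.*

*(c) Some element of $\Gamma$ acts on a block $j\ge2$ as a nonzero translation.*

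*Proof.* (a) Let $t_u=t\exp(u/R(t))$. By (S2), $R(t_u)/R(t)\to1$ locally uniformly in $u$. The matrix $h(u)=g(t)^{-1}g(t_u)$ solves $h'=h\,\zeta(t_u)/R(t)$, so it converges to $\gamma_u=\exp(u\zeta_\infty)$.

Now $U\circ g(t_u)-c(t_u)\to U_\rho$ and $U\circ g(t_u)-c(t)\to U_\rho\circ\gamma_u$, and the polynomials behave in the same way. Hence $\gamma_u\in\Gamma$ and $c(t_u)-c(t)\to e(\gamma_u)$, which is 0 by (4.1). The function $tc'/R$ has a limit in $[-\infty,\infty]$. By the mean value theorem in $u$, this limit is 0.

(b) Such an element preserves a normalized section in block 1. By equivariance of $L$ it is a translation. No nonzero translation preserves a probability density.

(c) By (b), it is enough to find an element other than the identity with unit diagonal. The diagonal of $\zeta(t)$ is bounded by (S2). So if $R\to\infty$, then $\zeta_\infty$ is nonzero with zero diagonal, and $\gamma_1$ will do.

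Suppose instead that $R$ is bounded. Then $c(t)$ converges, by (a) and (S2). Write $\det g(t)\cdot\pi\circ g(t)=w(t)\rho_t$, where $\rho_t\to\rho$ and

$$w(t)\propto e^{-c(t)}\det g(t)\prod_k\|F_k\circ g(t)\|^{s_k}.$$

By (S2), $w(t)\sim Kt^\kappa$ for some $\kappa$. Here we use that $\pi$ is proper: by (3.2), $w$ tends to 0 along a sequence, so $\kappa<0$. Therefore

$$\Delta(\gamma_1)=\chi(\gamma_1)=\lim_{t\to\infty}w(t_1)/w(t)\ne1.$$

It follows that $\Gamma$ is not abelian. A nontrivial commutator has unit diagonal. □

*Proof of Theorem 1.3.* Suppose that there is a trap. Write the action of $g(t)$ on block $j\ge2$ as $v\mapsto z_j(t)+l_j(t)v$, and put $\omega_j=z_j/l_j$. Along a sequence $t\to\infty$, the sections through almost every $x\in C$ converge in $L^1$, by Proposition A1(b). Their quartiles converge as well, since the limits are positive on an interval and vanish elsewhere. Applying (1.4) at $g(t)x$ gives

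$$|\omega_j(t)+\mathrm{med}_j^\rho(x)+o(1)|\le K_0\big(1+|c(t)|+|U_\rho(x)|+o(1)\big)\big(\mathrm{iqr}_j^\rho(x)+o(1)\big).\tag{5.1}$$

By (S2), $\omega_j=O(1+|c|)$ along the whole curve.

*Case 1: $c$ is unbounded.* By (S2) and Proposition 5.1(a), $|c|\asymp|tc'|=o(R)$. In particular $R\to\infty$, so $\zeta_\infty\ne0$. The entries of $\zeta$ in block $j\ge2$ are $tz_j'/l_j=O(|\omega_j|)$ and $tl_j'/l_j=O(1)$. Both are $o(R)$, so $\zeta_\infty$ acts on block 1 alone. This contradicts Proposition 5.1(b).

*Case 2: $c$ is bounded.* Then (5.1) gives $|\mathrm{med}_j^\rho|\le K+K(1+|U_\rho|)\,\mathrm{iqr}_j^\rho$ almost everywhere on $C$. Apply this at the points $\gamma^kx$, with $\gamma$ and $j$ from Proposition 5.1(c). The right side does not depend on $k$, because $e\equiv0$. The left side is unbounded in $k$, a contradiction.

So there is no trap, and Theorem 1.1 applies. □

### 5.2. Bayesian shrinkage models

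In the models below, $U$ is a sum of nonnegative terms. Proposition A1(c) then gives (1.4) for every conditional of GIG type, and we use three further observations.

- A normal conditional with standard deviation $s$, in a coordinate that does not appear in the $F_k$, has $|\mathrm{med}_j|\le|x_j|+s\sqrt{2U}$.
- If a scale $\tau_j$ has index zero, add a variable $w$ with conditional density $\tau_je^{-\tau_jw}$. Both $\tau_j$ and $w$ then have index 1. Extra conditioning reduces the expected conditional variances that make up $\Phi(A)$, so positive conductance of the enlarged sampler implies that of the original.
- Merging blocks preserves positive conductance, for the same reason.

**Corollary 5.1.** *Let $S$ be a convex semialgebraic set, and let $q_k\ge0$ be finitely many convex semialgebraic functions on $S$. Let $\tau^{m_k}$ be monomials with integer exponents in positive variables $\tau_j$, and let the $\nu_j$ be real. If*

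$$\pi(\beta,\tau)\propto1_S(\beta)\prod_j\tau_j^{\nu_j-1}\exp\Big(-\sum_k\tau^{m_k}q_k(\beta)\Big)$$

*is proper, then every Gibbs sampler that keeps $\beta$ within one block is geometrically ergodic.*

*Proof.* Take $x_1=\beta$. All other conditionals are of GIG type, so Theorem 1.3 and the observations above apply. □

This allows any hierarchy of scales of this form, with nonsmooth losses and shape constraints. It includes (1.1). It also includes the Dirichlet-Laplace model, in which $\beta_j\sim N(0,\sigma^2\psi_jT_j^2)$, $\psi_j\sim\text{Exp}(\frac12)$ and $T_j\sim\text{Gamma}(a,\frac12)$. For almost every starting point, it removes the restrictions $n\ge3$ and $a>a^*$ of Pal and Khare (2014).

**Corollary 5.2.** *For all data and all $a,b>0$, these samplers are geometrically ergodic:*

*(a) the sampler for (1.1), with $\alpha,\xi>0$, that updates one coordinate at a time;*

*(b) the probit sampler of Albert and Chib (1993) with the prior $\beta_j\sim N(0,\tau_j)$, $\tau_j\sim\mathrm{Gamma}(a,b)$.*

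*Proof.* (a) The inequality between arithmetic and geometric means gives $|\beta_j|/\sigma\le U/\sqrt{2b}$. If $X_j$ is the $j$th column, the conditional standard deviation of $\beta_j$ satisfies $s^{-2}=(\|X_j\|^2+\tau_j^{-1})/\sigma^2$. Hence $|\beta_j|/s\le\|X_j\|U/\sqrt{2b}+\sqrt{2U}$, and (1.4) follows.

(b) Here $U=\frac12\|z-X\beta\|^2+\sum_j(\beta_j^2/2\tau_j+b\tau_j)$, with each latent $z_i$ confined to a half-line ending at 0. Take $x_1=\beta$. The truncated normal conditional of $z_i$ has $|\mathrm{med}|/\mathrm{iqr}\le K(1+|(X\beta)_i|)$. Since $|\beta_j|\le U/\sqrt{2b}$, condition (1.4) holds. □

Traps also give short proofs of failure.

**Example 1.** Consider probit regression with one observation and one coefficient, under the Dirichlet-Laplace prior with $a\ne1$. On $z>0$,

$$U=\tfrac12(z-\beta)^2+\frac{\beta^2}{2\psi T^2}+\frac\psi2+\frac T2.$$

Put $\beta=2t^2+v_1$, $z=2t^2+v_2$, $\psi=t+\sqrt t\,v_3$ and $T=2t+2\sqrt t\,v_4$. The normalized polynomial factors tend to constants, and

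$$U-2t\to\tfrac12(v_1-v_2)^2+\tfrac12(v_3^2+2v_3v_4+3v_4^2).$$

This limit is a trap, so the Albert–Chib sampler is not geometrically ergodic.

**Example 2.** Let $y\sim N(x_1x_2x_3+x_4x_5x_6,1)$, with independent standard normal priors. All six full conditionals are normal. With $x=t(1,1,1,-1,1,1)+v/t^2$,

$$U-3t^2\to\tfrac12(y-v_1-v_2-v_3-v_4+v_5+v_6)^2.$$

This is a trap, so the coordinatewise sampler is not geometrically ergodic.

**Remark 2.** Let $\pi\propto e^{-U}$ with $U=\frac12(x_1-x_2)^2+|x_1|/x_3+x_3^N$ on $x_3>0$. Since $|x_1|\le U^{1+1/N}$, condition (1.4) holds with $|U|^{1+1/N}$ in place of $|U|$. Translate $x_1$ and $x_2$ together to infinity, and standardize $x_3$. The limiting potential is $\frac12(v_1-v_2)^2+\frac12v_3^2$, which is a trap. So the power in (1.4) is optimal.

## 6. Discussion

Under (A1)–(A3), geometric ergodicity is determined by a finite-dimensional family of limiting densities. It can be settled without a drift function, by an algorithm when the exponents and coefficients are rational, and often by inspection.

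The results have limitations. They concern almost every starting point, and they give no numerical rate, whereas the bounds of Pal and Khare (2014) are quantitative and hold from every point. We claim no useful bound on the running time of the algorithm. Theorems 1.1–1.3 exclude index zero, because those GIG densities do not form a compact family modulo location and scale. The restriction to one multivariate block is used in Step 3 of Proposition 3.2. With two such blocks, updating one can rotate a very elongated conditional of the other, and the frames need not be tight. We do not know whether geometric ergodicity is decidable for arbitrary blocks with log-concave conditionals.

## Appendix: Mathematical results

**Proposition A1.** *Consider the log-concave densities of a fixed dimension, or the densities (1.3) with fixed $N$ and $\nu\ne0$.*

*(a) After a suitable centering, and scaling by $L(f)$, the family is relatively compact in $L^1$.*

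*(b) Let $f_m$ be positive multiples of images of members under triangular affine maps with positive diagonal. If $f_m\to f$ locally in measure and $0<\int f<\infty$, then $f_m\to f$ in $L^1$.*

*(c) For (1.3), $\mathrm{med}\le K(1+\sum_kc_kv^k)^{1/2}\,\mathrm{iqr}$ for every $v>0$.*

*Proof.* (b) By a subsequence argument we may assume convergence almost everywhere. In the log-concave case, $f_m\ge c>0$ on a fixed ball for large $m$. The convex sets $\{f_m\ge c/2\}$ are uniformly bounded, since otherwise $f\ge c/2$ on a set of infinite volume. Concavity of $\log f_m$, together with convergence at a point inside the ball, now gives a common envelope $Ke^{-\|v\|/K}$. Dominated convergence applies.

For (1.3), place the origin inside the support of $f$. The support of $f_m$ is then $\{1+\epsilon_mv>0\}$ with $\epsilon_m$ bounded, and we may assume that $\epsilon_m$ converges. The substitution $u=\epsilon_m^{-1}\log(1+\epsilon_mv)$ makes the densities log-concave. Hence $\int f_m\to\int f$, and Scheffé's lemma applies.

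(a) It is standard that the isotropic log-concave densities are compact in $L^1$. For (1.3), rescale so that the density of $\log v$ has its mode at 0, which means $\sum kc_k=\nu$. Put $S=\sum k^2c_k$. If $S$ stays bounded along a sequence, a subsequence of the coefficients converges. The limiting coefficients are not all zero, because $\nu\ne0$, and the limit is integrable. If $S\to\infty$, a Taylor expansion shows that $\sqrt S(v-1)$ has a standard normal limit. By (b), both convergences hold in $L^1$. Continuity of $L$ completes the proof.

(c) The two cases above give $\mathrm{med}/\mathrm{iqr}\le K(1+S)^{1/2}$. From $\sum kc_k=\nu$ we get $S\le K(1+\min\{\sum_{k>0}c_k,\sum_{k<0}c_k\})$. This minimum is at most $\sum c_kv^k$ for every $v>0$. □

**Proposition A2.** *The space $\mathcal K$ is compact. Its members, and the limits at infinity, form semialgebraic families. For an input as in Theorem 1.2, these families can be computed uniformly in $\theta$.*

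*Proof.* We use the following theorem (Bröcker, 1992; Lion and Speissegger, 2004; van den Dries, 2005). The Hausdorff limits of a uniformly bounded semialgebraic family of compact sets form a semialgebraic family, and a limit of members of dimension at most $k$ has dimension at most $k$.

Map $\mathbb R^d\times[-\infty,\infty]$ semialgebraically into a cube, coordinate by coordinate. Apply the theorem to the closed epigraphs of the functions $U\circ g-c$, and to their boundaries. Any sequence has a subsequence along which both converge, as do the normalized polynomials. The limit of the boundaries is null, and off this set the indicators of the epigraphs converge pointwise. So the potentials converge locally in measure to the semialgebraic function defined by the limiting epigraph.

The statement that a given family contains all the Hausdorff limits is a sentence about real numbers, so it can be decided. By the transfer principle, some such family has algebraic coefficients, and we find one by enumeration. Within it, the limits at infinity for a given $\theta$ are those approximable to any accuracy with $g$ outside any given compact set. This condition is semialgebraic by (S1). □

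**Proposition A3.** *A Gibbs sampler for a Lebesgue density, with any blocks, is geometrically ergodic if and only if $\Phi_*>0$.*

*Proof.* If $\Phi_*>0$, then $r^{-1}\sum P_i$ has a spectral gap (Lawler and Sokal, 1988). Hence $P$ has norm less than 1 on the mean-zero functions in $L^2(\pi)$ (Chlebicka, Łatuszyński and Miasojedow, 2025; Mak and Hobert, 2026, Corollary 3.5). Since $P(x,\cdot)\ll\pi$, the chain is irreducible, and geometric convergence in $L^2$ implies geometric ergodicity (Roberts and Tweedie, 2001).

Conversely, assume geometric ergodicity. By Roberts and Rosenthal (1997, Proposition 2.1), there is $V\ge1$ with $\pi V<\infty$ and $\sup_{|f|\le V}|P^mf-\pi f|\le K\varrho^mV$. Put $K_1=4\pi V$. For a large fixed $m$:

- $P^mV\le V/2$ on $\{V>K_1\}$;
- $P^mV\le K_1V$ and $P^m(x,A^c)\ge\frac14$ on $\{V\le K_1\}$, whenever $\pi(A)\le\frac12$.

Suppose first that each $a_i=P_i1_A$ takes values in $\{0\}\cup[\frac1{2r},1]$. For integrable $W\ge1$, Jensen's inequality on each section of $A$ gives

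$$\int_A\log P_iW\,d\pi\ge\int_A\log W\,d\pi+\int a_i\log a_i\,d\pi\ge\int_A\log W\,d\pi-2r\int a_i(1-a_i)\,d\pi.$$

Since $\Phi(A)=\sum_i\int a_i(1-a_i)\,d\pi$, iteration gives $\int_A\log(P^mV/V)\,d\pi\ge-2rm\Phi(A)$. On the other hand, $\pi(A\cap\{V\le K_1\})\le4m\Phi(A)$. So the same integral is at most $-\pi(A)\log2+4m\Phi(A)\log(2K_1)$. This bounds $\Phi(A)/\pi(A)$ below.

A general $A$ can be reduced to this case. Cycle through the blocks indefinitely, at each turn removing the points where $P_i1_A<\frac1{2r}$. Consider

$$\Psi=\sum_i\int\min\{2ra_i,\,2(1-a_i)\}\,d\pi,$$

which is initially at most $4r\Phi(A)$. Removing mass $w$ lowers one term by $2rw$ and raises each other term by at most $2w$. So the total mass removed is at most $2r\Phi(A)$. The limiting set $A'$ is of the kind treated above, and $\Phi(A')\le(1+2r^2)\Phi(A)$. Hence $\Phi_*>0$. □

**Proposition A4.** *Let $G_\theta:\mathbb R^k\to[0,\infty)$ and $U_\theta:\mathbb R^k\to[-\infty,\infty]$ be semialgebraic families. Then $\{\theta:\int G_\theta e^{-U_\theta}<\infty\}$ is semialgebraic, and it can be computed when the families have algebraic coefficients.*

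*Proof.* Let $S_u=\{(x,s):0<s<G(x),\ U(x)\le u\}$. The integral equals $\int\mathrm{vol}(S_u)e^{-u}\,du$.

For semialgebraic $f\ge0$, let $Tf$ be the supremum of the areas of rectangles under the graph of $f$ in its last variable. This is a semialgebraic function of the other variables. Superlevel sets on a line have boundedly many components, so $\{f\ge c\}$ has length at most $K\,Tf/c$ there. Let $t\ge2$, and suppose that $f\le(2t)^{k+1}$ is supported where all coordinates lie in $[-t,t]$. Integrating over levels above and below $t^{-k-2}$ gives

$$Tf\le\int f\,dx_{\rm last}\le K(\log t)\,Tf+2t^{-k-1}.$$

Let $S_{u,t}$ be the part of $S_u$ with maximum norm in $(t/2,t]$, and put $v(u,t)=T^{k+1}1_{S_{u,t}}$. Iterating,

$$v(u,t)\le\mathrm{vol}(S_{u,t})\le K(\log t)^{k+1}\big(v(u,t)+t^{-1}\big).\tag{A.1}$$

We claim that the integral is finite if and only if (i) $v(u,t)\to0$ as $t\to\infty$ for every $u$, and (ii) some $S_u$ has empty interior. Both conditions are computably semialgebraic.

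If (i) fails, then some $S_u$ has infinite volume. If (ii) fails, then by (S2) the set $S_u$ contains a ball of radius $|u|^{-K}$ as $u\to-\infty$. In both cases the integral diverges.

Now assume (i) and (ii). By (S2), there is one $\epsilon>0$ such that $v(u,t)\le t^{-\epsilon}$ for $t\ge t_0(u)$, with $t_0$ semialgebraic. Summing (A.1) over dyadic $t$ shows that $\mathrm{vol}(S_u)$ grows at most polynomially as $u\to\infty$. By (ii) it vanishes for very negative $u$. So the integral converges. □
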